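# Nonparametric regression for threshold data with unknown background noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A detector reports whether a smooth subthreshold signal plus noise exceeds a threshold. For known noise distribution, Müller (2000) estimates the signal with mean squared error of order $n^{-4/5}$. We ask how far this knowledge can be dispensed with in a stochastic resonance experiment. There, unrecorded Gaussian noise of known and bounded variance, the *level*, is added to i.i.d. background noise of unknown distribution. We assume a variance bound for the background noise and a lower bound for the range of the signal, and we estimate the signal up to an additive constant.

Any two positive levels identify the signal. Nevertheless, with two levels, however chosen, the minimax risk is at least $n^{-C/\log\log n}$. The same holds for every fixed finite set of levels. Three interleaved levels which merge at a suitable speed give the rate $n^{-4/5}$ and, to first order, the risk of the kernel estimator which knows the noise. For spacing of order $n^{-\gamma}$ we determine the minimax exponent. It is $0$ for $\gamma=0$, it is $4/5$ for $0<\gamma\le 1/20$, and it is $\max(1-4\gamma,0)$ for larger $\gamma$.

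Keywords: binary data, heat equation, minimax lower bound, stochastic resonance, unknown link.

## 1 Introduction

A threshold detector sees a weak signal only through noise. Its firing probability is a transformation of the signal, the *link*, and this transformation is determined by the noise distribution. Müller (2000) estimates the firing probability by kernel regression, inverts the link, and derives the asymptotic error and the optimal bandwidth. The inversion requires the noise distribution. She notes that one detector cannot identify even the scale of the noise, and suggests further detectors, as in Greenwood et al. (1999). A recent multiscale treatment with two thresholds (arXiv:2510.20828) also starts from a known noise distribution.

In experiments such as that of Douglass et al. (1993) there is a single cell, with intrinsic noise of unknown distribution. What the experimenter varies is the level of some external noise. We ask whether this variation alone can replace knowledge of the noise distribution. The observations are

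$$X(t_i)=\mathbf 1\big(s(t_i)+\xi_i+\sqrt{\tau(t_i)}\,Z_i>a\big),\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}$$

The background variables $\xi_i$ are i.i.d., the $Z_i$ are standard normal, and all are independent and unobserved. The levels $\tau(t_i)$ are known.

Unknown noise has been treated under other kinds of side information. Matzkin (1992) identifies threshold crossing models through restrictions on the regression function, and Lewbel (2000) through an observed regressor which shifts the threshold over a large range. Work on one-bit data uses widely spread random thresholds (Dirksen and Mendelson, 2021; Abdalla and Chen, 2026) or more general recorded queries (Lau and Scarlett, 2026). In psychophysics, external noise is varied to measure the variance of internal noise, with known stimulus and a parametric model (Pelli and Farell, 1999). In (1) the threshold is fixed, and signal and link are both nonparametric. We know of no earlier rates for this problem.

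Our starting point is that the link solves the heat equation, with the level as time. Two nearby levels give approximately a second order differential equation for the link. Apart from a shift, this leaves one parameter free, and a third level determines it. If the levels are far apart, the relation between them involves the link outside the range of the signal, where it is not observed.

For bounded levels we turn this picture into lower and upper bounds. Three is the smallest number of levels which permits a polynomial minimax rate. No fixed finite set of levels permits one. With three suitably merging levels, not knowing the background noise costs nothing to first order, apart from an additive constant in the signal.

Section 2 contains the assumptions, the identifiability result and the estimator. Its error is derived in Section 3, and the lower bounds are proved in Section 4. Section 5 combines the results. Three lemmas are proved in the Appendix.

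## 2 Kernel Regression

Without loss of generality let $a=0$. The levels are nonrandom, may depend on $n$, and lie in a fixed interval $[0,\bar\tau]$. Write $\varphi_v$ and $\Phi_v$ for the $N(0,v)$ density and distribution function, omitting the index if $v=1$. Throughout, $Z$ is standard normal.

Let $F$ be the distribution of $-\xi_i$. We assume that it belongs to the class $\mathcal F$ of all distributions with mean zero and variance at most 2. The number 2 only fixes the unit. The firing probability at time $t$ and level $\tau$ is $G(s(t),\tau)$, where

$$G(x,\tau)=P(x+\xi_1+\sqrt\tau Z_1>0).$$

The link belonging to $\tilde F$ is denoted by $\tilde G$.

Fix a compact interval $T\subset(0,1)$ and positive constants $B,L,\ell$ with $\ell<|T|\min(B,L)$. Let $\mathcal S$ consist of the twice continuously differentiable signals on $[0,1]$ with

$$-B\le s<0,\qquad |s'|\le L,\qquad |s''|\le L,\qquad \max_T s-\min_T s\ge\ell .$$

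Choose $\kappa$ with $\ell/|T|<\kappa<\min(B,L)$. Then $\mathcal S$ contains a $C^2$ neighborhood of

$$s_0(t)=-B/2+\kappa(t-1/2).$$

Loss and minimax risk are

$$d(\hat s,s)^2=\min_{b\in\mathbf R}\int_T(\hat s-s-b)^2\,dt,\qquad 
\mathcal R_n=\inf_{\hat s}\ \sup_{s\in\mathcal S,\,F\in\mathcal F}E\,d(\hat s,s)^2 .$$

Section 5 explains why the constant $b$ is left free.

The letters $c,C$ denote positive constants which may change from line to line. They depend only on the quantities declared fixed. All bounds are for $n$ sufficiently large in terms of these quantities.

With one level the signal is not identifiable, since signal and total noise can be rescaled together. Two levels remove every ambiguity except a shift.

**Proposition 2.1** *Let $0<\tau_0<\tau_1$, let $F,\tilde F$ be arbitrary distributions, and let $s$ be continuous and not constant. If $G(s(t),\tau_j)=\tilde G(\tilde s(t),\tau_j)$ for all $t$ and $j=0,1$, then $s-\tilde s$ is constant.*

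**Proof.** Let $Q,\tilde Q$ be the inverses of $G(\cdot,\tau_0),\tilde G(\cdot,\tau_0)$, and put $\delta=\tau_1-\tau_0$. The function

$$G(Q(p),\tau_1)=\int_0^1\Phi_\delta(Q(p)-Q(q))\,dq$$

is real analytic on $(0,1)$. It agrees with its counterpart for $\tilde F$ on an interval, and hence everywhere. Thus the antisymmetric function

$$k(p,q)=\Phi_\delta(Q(p)-Q(q))-\Phi_\delta(\tilde Q(p)-\tilde Q(q))$$

satisfies $\int k(p,q)\,dq=0$ for all $p$. With $u=\arctan(Q-\tilde Q)$ we obtain

$$\iint k(p,q)\,(u(p)-u(q))\,dp\,dq=0 .$$

The integrand is continuous, and it is positive unless $u(p)=u(q)$. Hence $Q-\tilde Q$ is constant, and so is $s-\tilde s$. □

This argument is a continuous version of the fact that, in paired comparisons, the expected scores determine the merits. That fact goes back to Zermelo (1929).

We now describe the *three-level design*. Fix $\tau_0>0$, take $\bar\tau\ge\tau_0+1$, and let $0<\delta=\delta_n\le1/2$. Put

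$$\tau(t_i)=\tau_0+j\delta\quad\text{if } i\equiv j \pmod 3,\qquad j=0,1,2. \tag{2}$$

Write $G_j=G(\cdot,\tau_0+j\delta)$, $\bar G=(G_0+G_1+G_2)/3$ and $p_j=G_j\circ s$. The functions $G_j$ and $\bar G$ belong to the class $\mathcal G$ of distribution functions of $Y+\sqrt{\tau_0}Z$, where $Y$ is independent of $Z$, $EY=0$ and $EY^2\le3$.

By Lemma 3.1 below we can fix a compact interval $\mathcal C\subset(0,1)$ into which all members of $\mathcal G$ map $[-B-1,1]$. Let $[p]$ be the point of $\mathcal C$ nearest to $p$.

To estimate the link, divide the design points in $T$ into consecutive blocks of $3\lceil n^{3/4}\rceil$ points, discarding an incomplete last block. The blocks have length $\lambda=3\lceil n^{3/4}\rceil/n$. Let $\bar X_{\nu j}$ be the mean of the observations in block $\nu$ at level $\tau_0+j\delta$. Define

$$\Gamma(\tilde F)=\max_{j=1,2}\ \max_N\Big|\lambda\sum_{\nu\le N}\Big(\bar X_{\nu j}-\tilde G_j\big(\tilde G_0^{-1}([\bar X_{\nu0}])\big)\Big)\Big| .$$

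Choose $\hat F\in\mathcal F$ with $\Gamma(\hat F)\le\inf_{\mathcal F}\Gamma+1/n$, and let $\hat G$ be the average of its three links.

Fix a Lipschitz second order kernel $K$ with support $[-1,1]$, and let $h$ be a fixed multiple of $n^{-1/5}$. We use all observations in the Nadaraya–Watson estimator

$$\hat p_h(t)=\frac{\sum_iK((t-t_i)/h)X(t_i)}{\sum_iK((t-t_i)/h)},$$

and set

$$\hat s_h=\hat G^{-1}([\hat p_h]),\qquad s_h^*=\bar G^{-1}([\hat p_h]).$$

Our estimator is $\hat s_h$. Apart from the form of the truncation, $s_h^*$ is Müller's estimator, which needs $F$.

## 3 Asymptotic Error for Three Noise Levels

In this section the design is (2). Put $r=(\log n)^{-2}$, and let $\|\cdot\|_I$ be the supremum norm on $I$. We need three lemmas, which are proved in the Appendix.

**Lemma 3.1** *The following statements hold uniformly in $G\in\mathcal G$, with $g=G'$.*

*(a) $G$ is entire. The function and each of its derivatives are bounded on every horizontal strip of fixed width about the real axis.*

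*(b) On a fixed compact interval, $g\ge c$ and $c\le G\le1-c$.*

*(c) $G^{-1}$ is analytic and bounded on a fixed complex neighborhood of any given compact subinterval of $(0,1)$.*

*(d) On every interval of given positive length within a fixed compact set, the maximum of $|gg'''-g'g''|$ is at least $c$.*

**Lemma 3.2** *Let $I\subset[-B,0]$ be a compact interval of length at least $\ell$. Let $f$ be analytic and bounded by a fixed constant on a fixed complex neighborhood of $[-B,0]$. Then*

$$|f(z)|\le C(\|f\|_I+n^{-10})\quad\text{if }\operatorname{dist}(z,I)\le2r,$$

*and $\|f^{(k)}\|_I\le Cr^{-k}(\|f\|_I+n^{-10})$ for $k=1,2$.*

For $F,\tilde F\in\mathcal F$ define

$$\psi=\tilde G_0^{-1}\circ G_0,\qquad \Delta_j=\tilde G_j\circ\psi-G_j\quad(j=1,2). \tag{3}$$

Here $\psi$ is the distortion of the signal caused by using $\tilde F$ in place of $F$, and $\Delta_j$ is the resulting misfit at the other levels. By Lemma 3.1, these functions satisfy the assumptions of Lemma 3.2. The key step is that a small misfit forces $\psi$ to be nearly a shift.

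**Lemma 3.3** *If $\delta\le(\log n)^{-13}$ and $I$ is as in Lemma 3.2, then*

$$\|\psi'-1\|_I\le C\big(\delta^{-2}\max_{j=1,2}\|\Delta_j\|_I+n^{-9}\big).$$

For comparison we recall the asymptotic error for known noise $\xi_i+\sqrt{\tau_0}Z_i$. Integrating the asymptotic mean squared error of Müller (2000) gives

$$AMISE(h)=\int_T\frac1{G_0'(s(t))^2}\Big(\frac{R(K)}{nh}p_0(t)(1-p_0(t))+\frac{h^4}4\mu_2(K)^2p_0''(t)^2\Big)dt,$$

where $R(K)=\int K^2(u)\,du$ and $\mu_2(K)=\int u^2K(u)\,du$.

**Theorem 3.4** *Let $\delta\le(\log n)^{-13}$ and $\rho_n=(\log n)^{5/2}n^{-1/2}\delta^{-2}$. Uniformly over $\mathcal S\times\mathcal F$,*

$$E\,d(\hat s_h,s_h^*)^2\le C\rho_n^2,\qquad E\,d(\hat s_h,s)^2\le C(n^{-4/5}+\rho_n^2). \tag{4}$$

*If also $\rho_n=o(n^{-2/5})$, then for each $(s,F)\in\mathcal S\times\mathcal F$,*

$$E\,d(\hat s_h,s)^2=E\,d(s_h^*,s)^2+o(n^{-4/5})\le AMISE(h)+o(n^{-4/5}). \tag{5}$$

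**Proof.** Put $I=s(T)$ and $\eta_n=(\log n/n)^{1/2}$. Let $u_\nu$ be the midpoint of block $\nu$. Since $p_j'$ and $p_j''$ are bounded,

$$E\bar X_{\nu j}=p_j(u_\nu)+O(\lambda^2+1/n)=p_j(u_\nu)+O(n^{-1/2}).$$

Let $e_{\nu j}=\bar X_{\nu j}-E\bar X_{\nu j}$. By Hoeffding's inequality, with probability at least $1-n^{-2}$,

$$\max_{\nu,j}e_{\nu j}^2\le Cn^{-3/4}\log n,\qquad \max_{N,j}\Big|\lambda\sum_{\nu\le N}e_{\nu j}\Big|\le C\eta_n .$$

We work on this event. On it, no $\bar X_{\nu0}$ is truncated.

For $\tilde F\in\mathcal F$ put $\Lambda_j=\tilde G_j\circ\tilde G_0^{-1}$. Its first two derivatives are uniformly bounded on $\mathcal C$. Taylor expansion gives

$$\bar X_{\nu j}-\Lambda_j(\bar X_{\nu0})=-\Delta_j(s(u_\nu))+e_{\nu j}-\Lambda_j'(p_0(u_\nu))\,e_{\nu0}+O(n^{-1/2}).$$

The weights $\Lambda_j'(p_0(u_\nu))$ are bounded and have bounded variation in $\nu$. Summation by parts therefore shows that, uniformly in $\tilde F$,

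$$\Gamma(\tilde F)=\max_{j,N}\Big|\lambda\sum_{\nu\le N}\Delta_j(s(u_\nu))\Big|+O(\eta_n).$$

For $\tilde F=F$ we have $\Delta_j=0$, so $\Gamma(\hat F)\le C\eta_n$. From now on take $\tilde F=\hat F$ in (3). Then $\lambda\sum\Delta_j(s(u_\nu))=O(\eta_n)$ over every run of consecutive blocks.

Let $t\in T$, and let $\theta>0$ be a small constant. Choose a run of total length between $\theta r$ and $2\theta r$ whose midpoints lie within $3\theta r$ of $t$. Averaging over it and using Lemma 3.2, we get

$$|\Delta_j(s(t))|\le\frac{C\eta_n}{\theta r}+3\theta rL\|\Delta_j'\|_I\le\frac{C\eta_n}{\theta r}+C\theta(\|\Delta_j\|_I+n^{-10}).$$

Take the supremum over $t$ and choose $C\theta\le1/2$. Together with Lemma 3.3 this yields

$$\|\Delta_j\|_I\le C\eta_n/r,\qquad \|\psi'-1\|_I\le C\rho_n .$$

Now let $\bar\psi=\hat G^{-1}\circ\bar G$, so that $\hat s_h=\bar\psi(s_h^*)$. Since $\hat G\circ\psi-\bar G=(\Delta_1+\Delta_2)/3$, we have $\|\bar\psi-\psi\|_I\le C\rho_n$. Hence there is a random constant $b$ with

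$$|\bar\psi(x)-x-b|\le C\rho_n \tag{6}$$

on $I$. By Lemma 3.2, (6) extends to all $x$ within distance $2r$ of $I$.

It remains to treat the kernel estimator. Put $\bar p=\bar G\circ s$. Replace the normalized kernel sums over each residue class modulo 3 by integrals; the error is $O(1/(nh))$. On $T$ this gives

$$E\hat p_h-\bar p=\tfrac12h^2\mu_2(K)\bar p''+o(h^2),\qquad 
\operatorname{Var}\hat p_h=\frac{R(K)+o(1)}{3nh}\sum_{j=0}^2p_j(1-p_j).$$

Uniformly over $\mathcal S\times\mathcal F$, the bias is $O(h^2)$, the variance is $O(1/(nh))$, and the fourth central moment is $O((nh)^{-2})$.

The function $\hat p_h$ has Lipschitz constant $O(1/h)$. Hoeffding's inequality at the design points thus gives $\|\hat p_h-\bar p\|_T\le n^{-1/3}$ with probability at least $1-n^{-2}$. In that case $s_h^*(T)$ lies within $2r$ of $I$, and (6) gives $d(\hat s_h,s_h^*)\le C\rho_n$. Both estimators are bounded, so the first bound in (4) follows.

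Finally,

$$s_h^*-s=(\hat p_h-\bar p)/\bar G'(s)+O((\hat p_h-\bar p)^2).$$

Therefore $E\int_T(s_h^*-s)^2$ is $O(n^{-4/5})$ uniformly. Since $\delta\to0$, it equals $AMISE(h)+o(n^{-4/5})$ for each $(s,F)$. The remaining assertions follow from the triangle inequality. □

## 4 Lower Bounds

We now allow arbitrary levels in $[0,\bar\tau]$. Both lower bounds compare normal background noise with a smooth symmetric perturbation of it. Perturbations by polynomials times a normal density, and matching of finitely many coefficients, are familiar from lower bounds for normal mixtures (Kim, 2014; Wu and Yang, 2020). Here the links must agree at several levels at once, after a common distortion of the signal.

**Lemma 4.1** *Suppose that $(s,\Phi)$ and $(\tilde s,\tilde F)$ belong to $\mathcal S\times\mathcal F$, and that their firing probabilities differ by at most $n^{-1/2}$ at every $t_i$. Then $\mathcal R_n\ge c\,d(s,\tilde s)^2$. The same holds with any other pseudometric in place of $d$.*

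**Proof.** Under $(s,\Phi)$ the firing probabilities lie in $[\Phi(-B),1/2]$. The Kullback–Leibler divergence of the second sample from the first is therefore at most $C$. Every test then has an error probability of at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test which selects the signal nearer to the estimator. □

Let $m$ be the smallest odd integer with $m\ge3\log n/\log\log n$, and let $\mathbf D$ be the complex disc $|x|\le\sqrt m$. If $f$ is analytic, satisfies $|f|\le1$ on $\mathbf D$, and has a zero of order at least $m$ at $0$, then the Schwarz lemma gives

$$\|f\|_{[-B,0]}\le(B/\sqrt m)^m\le1/n. \tag{7}$$

The first bound applies to levels which lie close to two points.

**Theorem 4.2** *Let $0\le\alpha<\beta\le\bar\tau$, possibly depending on $n$, and put $D=\max_i|\tau(t_i)-\alpha|\,|\tau(t_i)-\beta|$. Then*

$$\mathcal R_n\ge\frac{n^{-C/\log\log n}}{1+nD^2},$$

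*with $C$ not depending on the levels. In particular, $\mathcal R_n\ge n^{-C/\log\log n}$ for every design with at most two levels in $[0,\bar\tau]$.*

**Proof.** Put $\varepsilon=C_0^{-m}(1+nD^2)^{-1/2}$, where $C_0$ is a large constant. The constants $C$ below do not depend on $C_0$, $\alpha$ or $\beta$.

*Step 1: the linear problem.* Let $e_l(x)=(x/\sqrt m)^l$. On the odd polynomials of degree at most $2m+1$ we use the norm $\|\sum c_le_l\|=\sum|c_l|$, which dominates the supremum on $\mathbf D$. Since $E|Z|^l\le l^{l/2}$, every operator

$$\chi\mapsto E\chi(\lambda_1\,\cdot+\lambda_2Z)$$

with bounded complex $\lambda_1,\lambda_2$ has norm at most $C^m$. Such an operator preserves oddness and does not raise the degree.

Write $v=1+\tau$. If $\tilde F=\Phi+\varphi\chi$ is a distribution function, its link is

$$\tilde G(x,\tau)=\Phi_v(x)+\varphi_v(x)M_\tau\chi(x),\qquad M_\tau\chi(x)=E\chi\big(x/v+\sqrt{\tau/v}\,Z\big). \tag{8}$$

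The inverse operator is $M_\tau^{-1}\chi(x)=E\chi(vx+i\sqrt{\tau v}\,Z)$. Both operators have norm at most $C^m$, and $M_\tau$ is analytic in $\tau$, on the complex $1/2$-neighborhood $U$ of $[0,\bar\tau]$.

Put

$$\theta=\frac{1+\alpha}{1+\beta},\qquad V=\frac{(1+\alpha)(1+\beta)}{2+\alpha+\beta}\ge\frac12 .$$

Comparing means and variances shows that $M_\beta=AM_\alpha$, where $A$ is the Mehler operator with powers

$$A^j\chi(x)=E\chi\big(\theta^jx+\sqrt{V(1-\theta^{2j})}\,Z\big).$$

For odd $\chi$, each nonvanishing term in the binomial expansion contains a factor $\theta^j$. Hence $\|A^j\|\le C^m\theta^j$. Since $(\beta-\alpha)/(1-\theta)=1+\beta$, the operator $S=(\beta-\alpha)\sum_{j\ge0}A^j$ satisfies

$$\|S\|\le C^m,\qquad (M_\beta-M_\alpha)M_\alpha^{-1}S=-(\beta-\alpha)\,\mathrm{Id}. \tag{9}$$

Moreover,

$$(Se_m)'''(0)=\frac{(m-1)\,m!!}{m^{m/2}}\,(\beta-\alpha)\sum_{j\ge0}\theta^{3j}\big(V(1-\theta^{2j})\big)^{(m-3)/2}\ge C^{-m}. \tag{10}$$

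To see the inequality, use $m!!\ge(m/e)^{m/2}$ and keep only the terms with $\theta^j\le1/2$. For these terms $V(1-\theta^{2j})\ge3/8$, and the sum of $(\beta-\alpha)\theta^{3j}$ is at least $\theta^3/24\ge c$.

*Step 2: the noise distribution.* Let $q$ be a real odd polynomial of degree less than $m$ with $\|q\|\le\varepsilon^{4/3}$. Define

$$\chi=M_\alpha^{-1}S(\varepsilon e_m+q)-\varepsilon^{3/2}e_{2m+1},\qquad \tilde F=\Phi+\varphi\chi .$$

Then $\|\chi\|\le C^m\varepsilon$ and $\tilde F'/\varphi=1+\chi'-x\chi$.

Put $y=x/\sqrt m$. The first term of $\chi$ contributes at most $C^m\varepsilon\max(1,|y|)^{m+1}$, in absolute value, to $\chi'-x\chi$. The second contributes

$$\varepsilon^{3/2}\sqrt m\,y^{2m}(y^2-2-1/m).$$

For $|y|\le2$ both contributions are $O(C^m\varepsilon)$. For $|y|>2$ the first is at most $1/2+C^{2m}\varepsilon^2y^{2m+2}$ in absolute value, and the second is at least $\varepsilon^{3/2}y^{2m+2}/4$. Thus $\tilde F'\ge\varphi/2$ if $C_0$ is large.

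The density $\tilde F'$ is even, has integral one, and has variance $1-2E(Z\chi(Z))=1+O(C^m\varepsilon)$. Hence $\tilde F\in\mathcal F$.

*Step 3: the distortion.* For $x\in\mathbf D$, $\tau\in U$ and complex $w$ with $|w|\le1/(40\sqrt m)$, consider the equation

$$\int_0^\zeta\exp\Big(-\frac{2xu+u^2}{2v}\Big)du=w .$$

For $|u|\le1/(20\sqrt m)$ the integrand differs from 1 by at most $3\sqrt m|u|$. By the contraction principle there is a unique solution $\zeta=\zeta(x,\tau,w)$ in this disc. It is analytic, real for real arguments, odd in $(x,w)$, and satisfies $|\zeta-w|\le6\sqrt m|w|^2$.

Put $\psi(x,\tau)=x+\zeta(x,\tau,M_\tau\chi(x))$. By (8), for real arguments,

$$\tilde G(x,\tau)=\Phi_v(\psi(x,\tau)). \tag{11}$$

On $\mathbf D\times U$ we have

$$\psi(x,\tau)=x+M_\tau\chi(x)+N(x,\tau),\qquad |M_\tau\chi|\le C^m\varepsilon,\quad |N|\le C^m\varepsilon^2. \tag{12}$$

By Cauchy's estimate, the same bounds hold for the first two derivatives with respect to $\tau\in[0,\bar\tau]$.

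*Step 4: matching the two levels.* Relations (9) and (12) give

$$\Theta:=\frac{\psi(\cdot,\beta)-\psi(\cdot,\alpha)}{\beta-\alpha}=-\varepsilon e_m-q+\Theta_q .$$

Here $\Theta_q$ is the difference quotient in $\tau$ of $N-\varepsilon^{3/2}M_\tau e_{2m+1}$, so that $|\Theta_q|\le C^m\varepsilon^{3/2}$ on $\mathbf D$.

The Taylor polynomial of $\Theta_q$ of degree less than $m$ is real and odd, and it depends continuously on $q$. Its norm is at most $mC^m\varepsilon^{3/2}\le\varepsilon^{4/3}$. By Brouwer's fixed point theorem we can choose $q$ equal to this Taylor polynomial. Then $\Theta$ has a zero of order at least $m$ at $0$, and (7) applies to it.

Linear interpolation in $\tau$ at the nodes $\alpha,\beta$ now gives, for $x\in[-B,0]$ and all $i$,

$$|\psi(x,\tau(t_i))-\psi(x,\alpha)|\le\bar\tau/n+C^m\varepsilon D\le n^{-1/2}. \tag{13}$$

*Step 5: the two signals.* Put $s_1(t)=\psi(s_0(t),\alpha)$. By (12) and Cauchy's estimate, $s_1\to s_0$ in $C^2$, so $s_1\in\mathcal S$. By (11) and (13), Lemma 4.1 applies to $(s_1,\Phi)$ and $(s_0,\tilde F)$. Also,

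$$s_1-s_0=\varepsilon\,(Se_m)\circ s_0+O(C^m\varepsilon^{4/3}).$$

Every polynomial $\pi$ of degree at most $m$ satisfies $|\pi'''(0)|\le C^m\|\pi\|_{L^2(s_0(T))}$. This follows by expanding $\pi$ in the orthonormal Legendre polynomials of $s_0(T)$, which are bounded by $C^m$ on the unit disc. Apply the inequality to $Se_m$ minus an arbitrary affine function and use (10). For large $C_0$ we obtain

$$\min_{b,b'}\|s_1-b's_0-b\|_{L^2(T)}\ge C^{-m}\varepsilon . \tag{14}$$

In particular $d(s_1,s_0)\ge C^{-m}\varepsilon$, which proves the theorem. □

The second bound shows that further levels do not help if they stay apart.

**Theorem 4.3** *Suppose that the design uses $k$ levels $\tau_1,\dots,\tau_k\in[0,\bar\tau]$ at mutual distance at least $\delta$, where $0<\delta\le1$. Then*

$$\mathcal R_n\ge n^{-Ck\log(2/\delta)/\log\log n},$$

*with $C$ not depending on $k$, $\delta$ or the levels.*

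**Proof.** Put $\varepsilon=(\delta/C_0)^{km}$ with $C_0$ large, and $v_j=1+\tau_j$. We construct a background noise which imitates, at all $k$ levels, multiplication of the signal by $1+\varepsilon$.

For $l\ge1$ let

$$f_l(x,\tau)=\frac{(-1)^l\sqrt{2\pi}}{(2l-1)!!}\,\varphi^{(2l)}_{\tau+1/2}(x).$$

These functions are even in $x$, have integral zero, and solve the heat equation $\partial_x^2f=2\partial_\tau f$. They satisfy $f_l(0,\tau)=(\tau+1/2)^{-l-1/2}$. Cauchy's estimate on circles of radius $\sqrt l$ gives

$$|f_l(x,0)|\le C^l\varphi(x)\quad(x\in\mathbf R),\qquad |f_l(x,\tau)|\le C^{l+m}\quad(x\in\mathbf D,\ \tau\ge0). \tag{15}$$

The functions to be imitated are

$$d_j(x,\tau)=\varphi_{v_j(1+\varepsilon)^{-2}+\tau-\tau_j}(x)-\varphi_{1+\tau}(x).$$

They are also even solutions of the heat equation, for $\tau$ near $\tau_j$.

Substitute $z=1/(\tau+1/2)$. The points $z_j$ corresponding to the levels lie in $[c,2]$ and have mutual distance at least $c\delta$. The function $\gamma_j(z)=z^{-3/2}d_j(0,1/z-1/2)$ is analytic and $O(\varepsilon)$ on a disc of fixed radius about $z_j$.

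Let $\Pi(z)=\sum_{l=1}^{km}a_lz^{l-1}$ have the same first $m$ Taylor coefficients at $z_j$ as $\gamma_j$, for each $j$. With $\omega(z)=\prod_j(z-z_j)^m$, Hermite's interpolation formula reads

$$\Pi(z)=\sum_{j=1}^k\frac1{2\pi i}\oint_{|u-z_j|=c'\delta}\gamma_j(u)\,\frac{\omega(u)-\omega(z)}{\omega(u)(u-z)}\,du ,$$

where $c'$ is a small constant. On the contours, $|\omega(u)|\ge(c'\delta)^{km}$. Bounding $\Pi$ on $|z|=4$, we find $|a_l|\le\varepsilon(C/\delta)^{km}$.

Put $w=\sum a_lf_l$. By (15), for large $C_0$ we have $|w(\cdot,0)|\le\varphi/2$ on $\mathbf R$. Hence $\varphi+w(\cdot,0)$ is the density of some symmetric $\tilde F\in\mathcal F$. Since $|d_j(\cdot,\tau_j)|\le C^m\varepsilon$ on $\mathbf D$, we also have $|(w-d_j)(\cdot,\tau_j)|\le1$ there.

By construction $w(0,\tau)=z^{3/2}\Pi(z)$, so $(w-d_j)(0,\cdot)$ has a zero of order at least $m$ at $\tau_j$. By evenness and the heat equation, $(w-d_j)(\cdot,\tau_j)$ has a zero of order at least $2m$ at $0$. Thus (7) gives, on $[-B,0]$,

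$$\partial_x\tilde G(x,\tau_j)=\varphi_{v_j}(x)+w(x,\tau_j)=\varphi_{v_j(1+\varepsilon)^{-2}}(x)+O(1/n).$$

Since $\tilde G(0,\tau_j)=1/2$, integration yields $\tilde G(x,\tau_j)=\Phi_{v_j}((1+\varepsilon)x)+O(1/n)$. Lemma 4.1 therefore applies to $((1+\varepsilon)s_0,\Phi)$ and $(s_0,\tilde F)$. It gives $\mathcal R_n\ge c\varepsilon^2$, which is the assertion. □

## 5 The Resonance Effect of the Spacing

In stochastic resonance, both too little and too much noise are harmful. With unknown background noise, a similar effect occurs for the spacing of the levels, and it changes the rate of convergence.

**Corollary 5.1** *Consider the three-level design (2).*

*(a) If $\log(1/\delta)=o(\log\log n)$, then $\mathcal R_n\ge n^{-o(1)}$.*

*(b) If $n^{-1/20}(\log n)^{5/4}\le\delta\le(\log n)^{-13}$, then $cn^{-4/5}\le\mathcal R_n\le Cn^{-4/5}$.*

*(c) If $\delta=n^{-\gamma}/2$, then*

$$\lim_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}=
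\begin{cases}
0,&\gamma=0,\\
4/5,&0<\gamma\le1/20,\\
\max(1-4\gamma,0),&\gamma>1/20.
\end{cases}$$

**Proof.** The usual bound $\mathcal R_n\ge cn^{-4/5}$ holds already for known $F=\Phi$. To see this, let $h=n^{-1/5}$ and add to $s_0$ about $1/h$ disjoint smooth bumps in $T$ with arbitrary signs. Give them width of order $h$, height $ch^2$ and integral zero. The resulting signals have the same integral over $T$, so $d$ becomes the $L^2(T)$ loss after the estimator is shifted to have that integral. Changing one sign gives Kullback–Leibler divergence $O(nh^5)=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) yields the bound $ch^4$.

Part (a) and the case $\gamma=0$ follow from Theorem 4.3. Theorem 4.2 with $\alpha=\tau_0$ and $\beta=\tau_0+\delta$ has $D=2\delta^2$, and gives

$$\mathcal R_n\ge n^{-o(1)}/(1+4n\delta^4).$$

The matching upper bounds are (4) and the trivial bound $\mathcal R_n\le C$. □

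For $0<\gamma<1/20$, relation (5) holds at every fixed $\tau_0>0$. The first order risk as a function of $\tau_0$, which is the usual resonance curve, is then the same as for known noise.

The constant $b$ in the loss cannot be dropped without losing the rate $n^{-4/5}$, whatever the levels. Put $\mu=n^{-1/4}$ and

$$\tilde F=(1-\mu^2)\,N(-\mu,1)+\mu^2\,N\big((1-\mu^2)/\mu,\,1\big).$$

Then $\tilde F\in\mathcal F$, and the firing probabilities under $(s_0-\mu,\tilde F)$ and $(s_0,\Phi)$ differ by at most $n^{-1/2}$. By Lemma 4.1, the minimax risk for uncentered squared loss is at least $cn^{-1/2}$.

The stochastic resonance literature often measures quality by the Pearson correlation, which also ignores scale. This does not rescue two levels. One minus the correlation on $T$ is half the squared $L^2(T)$ distance between the centered and normalized functions. By (14) and Lemma 4.1, Theorem 4.2 holds for this loss as well.

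Our results are asymptotic, and the range in Corollary 5.1(b) is nonempty only for extremely large $n$. We have not optimized the exponent 13 or studied the computation of $\hat F$. Theorem 4.3 shows that the rate $n^{-4/5}$ requires $\delta\le C(\log n)^{-c}$, so some power of the logarithm is needed. We do not know the critical power. Nor do we know whether two levels attain a rate of the form $n^{-c/\log\log n}$.

## 6 Appendix

**Proof of Lemma 3.1.** We have $g(z)=E\varphi_{\tau_0}(z-Y)$ and

$$|\varphi_{\tau_0}(x+iy)|\le(2\pi\tau_0)^{-1/2}e^{y^2/(2\tau_0)}.$$

Together with Cauchy's estimate this gives (a). Part (b) follows from $P(|Y|\le2)\ge1/4$.

By Chebyshev's inequality, $G^{-1}$ maps a given compact subinterval of $(0,1)$ into a fixed compact interval. By (a) and (b), $\operatorname{Re}g\ge c$ on a fixed convex complex neighborhood of that interval, so $G$ is injective there. The inverse function theorem, with the uniform bounds in (a) and (b), gives (c).

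Suppose that (d) fails along a sequence. The laws of $Y$ are tight. Along a subsequence they converge weakly, and the intervals contain a common nondegenerate interval. All derivatives of $g$ then converge pointwise. The limit is a positive analytic probability density $g$ with $gg'''=g'g''$ on an interval, and hence on $\mathbf R$. Thus $g''/g$ is constant. But an equation $g''=\mathrm{const}\cdot g$ has no positive integrable solution on $\mathbf R$. □

**Proof of Lemma 3.2.** Map $I$ affinely onto $[-1,1]$. This changes distances by bounded factors. Write $z=(w+1/w)/2$ with $|w|=e^u\ge1$. As a function of $w$, $f$ is analytic and bounded on a fixed annulus $0\le u\le u_0$.

We have

$$\cosh u=\tfrac12(|z-1|+|z+1|)\le1+\operatorname{dist}(z,[-1,1]).$$

Points at distance $O(r)$ therefore have $u\le C/\log n$. Put $A=\|f\|_I+n^{-10}$. Hadamard's three circles theorem gives

$$|f(z)|\le A\,(C/A)^{u/u_0}\le A\,(Cn^{10})^{C/\log n}\le CA .$$

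The bounds for the derivatives follow from Cauchy's estimate. □

**Proof of Lemma 3.3.** Put $\eta=\max_j\|\Delta_j\|_I$ and $\varepsilon=\|\psi'-1\|_I+n^{-10}$. Define

$$H(x,y)=\tilde G_0(\psi(x)+y)-G_0(x+y),\qquad H_k(x)=\partial_y^kH(x,0).$$

Then $H(x,0)=0$ and $\Delta_j(x)=EH(x,\sqrt{j\delta}\,Z)$.

Let $x\in I$ and let $y$ be complex with $|y|\le2r$. Lemma 3.2, applied to $\psi'-1$, gives $|\psi(x+y)-\psi(x)-y|\le C\varepsilon$. Since $G_0(x+y)=\tilde G_0(\psi(x+y))$, we obtain $|H(x,y)|\le C\varepsilon$. Hence

$$|\partial_y^6H(x,y)|\le Cr^{-6}\varepsilon\quad\text{for }|y|\le r .$$

For all real $y$, Lemma 3.1(a) gives $|\partial_y^6H|\le C$. Since $r^2/\delta\ge(\log n)^9$, we also have $E(Z^6\mathbf 1(2\delta Z^2>r^2))\le n^{-10}$. Taylor expansion in $y$ therefore yields, on $I$,

$$\Delta_j=\frac{j\delta}2H_2+\frac{j^2\delta^2}8H_4+O(\delta^3r^{-6}\varepsilon).$$

The combinations $4\Delta_1-\Delta_2$ and $\Delta_2-2\Delta_1$ give

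$$\|H_2\|_I\le C(\eta/\delta+\delta^2r^{-6}\varepsilon),\qquad \|H_4\|_I\le C(\eta/\delta^2+\delta r^{-6}\varepsilon).$$

Apply Lemma 3.2 to $H_2$, and use $r^{-2}\le1/\delta$ and $\delta r^{-6}\le1/\log n$. We get

$$\|H_2\|_I+\|H_2''\|_I+\|H_4\|_I\le C\omega,\qquad \omega=\eta/\delta^2+\varepsilon/\log n+n^{-9}. \tag{16}$$

Write $g=\tilde G_0'$ and $w=\psi'^2-1$. In the following formulas, $g$ and its derivatives are evaluated at $\psi$. From $H_2=g'-G_0''$, $H_4=g'''-G_0^{(4)}$ and $G_0'=g\psi'$ we obtain

$$H_2=-g'w-g\psi'',\qquad H_2''-H_4=g'''w+g''\psi''.$$

These relations imply the two identities

$$(gg'''-g'g'')\,w=g\,(H_2''-H_4)+g''H_2, \tag{17}$$

$$\frac{d}{dx}(g^2w)=-2g\psi'H_2 . \tag{18}$$

By Lemma 3.1, $c\le\psi'\le C$ on $I$. Thus $\psi(I)$ is an interval of length at least $c$ within a fixed compact set. By Lemma 3.1(d), (16) and (17), there is a point $x_0\in I$ with $|w(x_0)|\le C\omega$. Integrating (18) from $x_0$ and using $g\ge c$ on $\psi(I)$, we find $\|w\|_I\le C\omega$.

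Since $|\psi'-1|\le|w|$, this gives $\varepsilon\le C\omega$. For large $n$ the term $C\varepsilon/\log n$ can be absorbed on the left, and the assertion follows. □
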